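# Commutativity Complicates Proof Checking for Parameterized Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A commutativity-based reduction of a parameterized program can have a proof that consists of a few Hoare triples. We ask what it costs to check that given triples cover the reduction for every number of threads. We consider the sleep-set reductions of Farzan, Klumpp and Podelski, with state-independent commutativity and with assertions that mention at most one thread. The check is decidable, and every covering proof yields an Ashcroft invariant of the sleep-instrumented program. However, the check is $\mathbf F_{\omega^\omega}$-complete (hyper-Ackermannian), already for assertions over global variables, where the unreduced check is EXPSPACE-complete. Moreover, there are programs (with two quadratic assignments) whose reductions have small linear-arithmetic Hoare proofs, while the width of their linear-arithmetic Ashcroft invariants has no multiply-recursive bound. For global assertions we identify the cause: the preference order uses thread IDs to break ties between different locations. One tie suffices for hardness. Without ties, the check is EXPSPACE-complete, and doubly exponential width suffices.

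## 1 Introduction

A *reduction* of a concurrent program is a subset of its traces that represents all traces up to commutativity. Farzan, Klumpp and Podelski [8] showed how to use reductions for *parameterized* programs, which run any number of copies of one thread template. They give each thread an ID and a sleep bit, and a *pairwise preference order* decides which threads are put to sleep. The resulting program $\mathcal P_{\mathit{sleep}}$ describes a reduction $\mathcal R(n)$ for each number $n$ of threads.

Two kinds of proof appear in their work. The benefit of reduction is illustrated by a finite list of Hoare triples meant to annotate every trace of every $\mathcal R(n)$ [8, Example 4.2]. We call such a list a *certificate*. Their algorithm instead searches for an *Ashcroft invariant* of $\mathcal P_{\mathit{sleep}}$, an inductive invariant that quantifies over a fixed number of threads (its *width*). This leads to our question:

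> How hard is it to check that a certificate covers the reduction, and how wide an Ashcroft invariant does it take to express the same proof?

For a fixed number of threads, this check is an inclusion between finite automata, and it is the core of reduction-based refinement loops [7, 9]. For unboundedly many threads and global assertions, but without reduction, it is Petri net coverability. To our knowledge, the combination has not been studied.

A reduction has fewer traces than the program, so one might expect an easier check. But a certificate can distinguish traces that are equivalent, and thread IDs determine which of these traces survives. A certificate can therefore observe the order of IDs, which is enough to simulate a lossy channel.

We make the following contributions. All assume a state-independent commutativity relation and assertions that mention the local variables of at most one thread.

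- Coverage is decidable. Every covering certificate yields an Ashcroft invariant of $\mathcal P_{\mathit{sleep}}$ over the same assertions (Section 4).
- Coverage is $\mathbf F_{\omega^\omega}$-complete. It is hard for global assertions under both orders proposed in [8], thread order and lockstep (Theorem 5.4).
- The least width of a linear Ashcroft invariant has no multiply-recursive bound in the size of the program and of a covering linear certificate, even if the pairwise order may be changed (Theorem 5.5).
- If the order ties no two locations, coverage by global assertions is EXPSPACE-complete. The invariant then has doubly exponential width and does not mention IDs (Theorem 6.4). Assertions about one local bit restore hardness (Proposition 6.5).

## 2 Motivating Example

The program $\mathcal P^\pm$ of [8] has a global integer $x$, initially $0$. Each thread moves from $\ell_0$ to $\ell_1$ by incrementing $x$, and back by decrementing it. At $\ell_1$ it asserts $x\neq0$. All statements commute. Under thread order, the reduction runs the threads one after another, so each decrement directly follows the matching increment. The reduction is therefore covered by the triples

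$$\{x\ge0\}\,\mathit{inc}\,\{x\ge1\}\qquad\{x\ge1\}\,\mathit{inc}\,\{x\ge2\}\qquad\{x\ge2\}\,\mathit{inc}\,\{x\ge2\}$$
$$\{x\ge1\}\,\mathit{dec}\,\{x\ge0\}\qquad\{x\ge2\}\,\mathit{dec}\,\{x\ge1\}.$$

Coverage is easy to misjudge even here. The list in [8] omits the last triple, which is needed for the trace $(\mathit{inc}{:}1)(\mathit{inc}{:}2)(\mathit{dec}{:}2)$.

This certificate is not closed under commutativity. From $x\ge0$, it recovers $x\ge0$ after $(\mathit{inc}{:}j)(\mathit{dec}{:}i)$, but derives nothing after $(\mathit{dec}{:}i)(\mathit{inc}{:}j)$. Thread order keeps the second sequence only if $i$ has the smaller ID. Whether the certificate loses information thus depends on a comparison of IDs. Section 5 builds a queue from such comparisons.

Now let the order always prefer threads at $\ell_1$ to threads at $\ell_0$. An increment puts all other threads at $\ell_1$ to sleep forever, so the same five triples cover this reduction too. IDs now arbitrate only between threads at the same location, which the certificate cannot tell apart. Section 6 shows that this makes the check far cheaper.

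## 3 Programs, Reductions and Certificates

**Programs.** A parameterized program $\mathcal P$ has a finite set $\mathbf{Loc}$ of locations, an initial location, and a finite set $\Delta$ of edges. Each edge carries an atomic statement over global and thread-local variables. We allow arbitrary branching, and write $a{:}i$ when thread $i$ takes edge $a$. The specification consists of a precondition and formulas $\mathit{assert}(\ell)$ at some locations.

**Reductions.** A *commutativity relation* is a set $I\subseteq\Delta^2$ such that $[\![a{:}i\;b{:}j]\!]\subseteq[\![b{:}j\;a{:}i]\!]$ for all $(a,b)\in I$ and $i\ne j$. We write $\mathit{comm}(\ell,a)$ if $(a,b)\in I$ for every edge $b$ leaving $\ell$.

A *pairwise preference order* is given by a total preorder on $\mathbf{Loc}$. Of two threads, it prefers the one at the strictly smaller location. If their locations are equivalent, it prefers the one with the smaller ID. A *tie* is a pair of distinct equivalent locations. *Thread order* ties all locations. *Lockstep* compares locations by their distance from the initial location.

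In $\mathcal P_{\mathit{sleep}}$, threads have distinct integer IDs and are initially awake. Only an awake thread may move. When thread $i$ takes edge $a$, every other thread $j$ is updated by

$$\mathit{sleep}_j:=(\mathit{sleep}_j\lor j\text{ is preferred to }i)\land \mathit{comm}(\mathit{pc}_j,a),\tag{1}$$

evaluated before the move. The traces permitted by this rule, feasible or not, form the reduction. The program $\mathcal P$ is correct iff $\mathcal P_{\mathit{sleep}}$ is [8].

**Ashcroft invariants.** An Ashcroft invariant of width $k$ states that a quantifier-free formula holds for all $k$-tuples of distinct threads. In every instance with at least $k$ threads, it must hold initially, be preserved by every step, and entail the specification. It is *linear* if the formula is definable in Presburger arithmetic, with finite domains coded as integers. Arithmetic on IDs is allowed.

**Definition 3.1 (Certificate).** A *certificate* consists of the following finite data.

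- A set of quantifier-free assertions. A *global* assertion mentions only global variables. A *local* assertion may also mention the local variables of one thread.
- *Initial* assertions, each implied by the precondition.
- For each $\mathit{assert}(\ell)$, assertions *sufficient for $\ell$*, each implying $\mathit{assert}(\ell)$.
- Valid triples $\{\Phi\}\,a{:}i\,\{\psi\}$. Here $\psi$ is one assertion, and $\Phi$ is a conjunction of global assertions and local assertions about $i$. If $\psi$ is about another thread $j$, then $\Phi$ may also contain local assertions about $j$.

A certificate is *global*, or *linear*, if all its assertions are.

A *configuration* $(S,w)$ records what the certificate has derived. Here $S$ is a set of global assertions. The word $w$ lists the threads in ID order, giving each thread $j$ a location, a sleep bit, and a set $S_j$ of local assertions. In an *initial* configuration, all threads are awake at the initial location, and the sets contain the initial assertions.

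In a *step*, an awake thread takes an edge, and the sleep bits change by (1). The new sets consist of the postconditions of those triples for this edge whose preconditions lie in the old sets. A configuration is *open* if some thread $j$ is at a location $\ell$ where $\mathit{assert}(\ell)$ is defined, and $S\cup S_j$ contains no assertion sufficient for $\ell$.

**Definition 3.2 (Coverage).** A certificate *covers the reduction* if no open configuration is reachable from an initial configuration, for any number of threads. The *coverage problem* asks whether this holds, given the template, $I$, the order and the certificate.

The validity of the triples and of $I$ is promised, so the problem involves no reasoning about data.

**Complexity.** The *multiply-recursive* functions include all primitive recursive functions and the Ackermann function. The class $\mathbf F_{\omega^\omega}$ consists of the problems decidable in time $F_{\omega^\omega}(g(n))$, where $F_{\omega^\omega}$ is the hyper-Ackermann function and $g$ is multiply recursive. A problem that is hard for this class has no multiply-recursive algorithm [16]. We use three known results.

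- **(H)** Let $w_0,w_1,\dots$ be words over $p$ letters with $|w_t|\le t+2$, such that none is a (scattered) subword of a later one. Then the sequence has length at most $F_{\omega^\omega}(g(p))$, for a fixed multiply-recursive $g$ [16, 17].
- **(L)** Control-state reachability for finite-state machines with one initially empty lossy FIFO channel is $\mathbf F_{\omega^\omega}$-hard [3, 16].
- **(V)** Control-state reachability for vector addition systems with states, with initially zero counters and one unit update per transition, is EXPSPACE-hard [13].

## 4 From Certificates to Ashcroft Invariants

Write $(S,w)\sqsubseteq(S',w')$ if $S=S'$ and $w$ is a subword of $w'$. Let $U_t$ be the set of configurations that reach an open configuration within $t$ steps, and let $U=\bigcup_tU_t$.

**Lemma 4.1.** *The set $U_t$ is upward closed, and its minimal elements have at most $t+1$ threads.*

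*Proof.* In a step, the new set $S$ and the mover's new entry depend only on the edge, the old $S$ and the mover's old entry. The new entry of another thread also depends on its own old entry and on the side of the mover on which it lies. Hence threads that never move can be inserted into a run, or deleted from it, without affecting the others. Insertion gives upward closure. For the bound, keep only the movers and one thread that makes the last configuration open. ∎

**Theorem 4.2 (Decidability).** *The coverage problem is in $\mathbf F_{\omega^\omega}$.*

*Proof.* If $U_t=U_{t+1}$, then $U=U_t$. Put $U_{-1}=\emptyset$. As long as the chain grows, choose a minimal element of $U_t$ outside $U_{t-1}$. By upward closure, no chosen element is below a later one. Written as words $S\cdot w$, they have length at most $t+2$, over an alphabet of exponential size. So (H) bounds the index $t^*$ at which the chain stabilizes.

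By Lemma 4.1, exhaustive search finds the minimal elements of $U_t$ in time elementary in $t$ and the input size. We compute them until they stabilize. Subwords of initial configurations are initial, so the certificate covers the reduction iff no minimal element of $U_{t^*}$ is initial. ∎

For some programs, no Ashcroft invariant describes the reachable states of the reduction exactly [8, Section 6.3]. The next theorem shows that this imprecision never loses a proof that a certificate can give.

**Theorem 4.3 (Completeness).** *Suppose a certificate covers the reduction and $U=U_t$. Then $\mathcal P_{\mathit{sleep}}$ has an Ashcroft invariant of width $t+1$ that is a Boolean combination of the certificate's assertions, location tests, sleep bits and ID comparisons.*

*Proof.* For a program state $\xi$, let $\mathit{abs}(\xi)$ be the configuration with the locations and sleep bits of $\xi$ and with all assertions that are true in $\xi$. The invariant is $\mathit{abs}(\xi)\notin U$. If $\xi$ has at least $t+1$ threads, then by Lemma 4.1 this holds iff it holds for every restriction of $\xi$ to $t+1$ threads. For a restriction, it is a finite Boolean combination of the stated form.

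Removing assertions from a configuration in $U$ keeps it in $U$: the same steps remain possible, and they derive no more than before. For an initial state $\xi$, the configuration $\mathit{abs}(\xi)$ is an initial configuration with possibly more assertions. By coverage, it lies outside $U$.

Let $\xi\to\xi'$ be a program step. The same step leads from $\mathit{abs}(\xi)$ to some configuration $\kappa$. Since the triples are valid, $\kappa$ arises from $\mathit{abs}(\xi')$ by removing assertions. So $\mathit{abs}(\xi')\in U$ implies $\kappa\in U$, and hence $\mathit{abs}(\xi)\in U$.

Finally, a configuration outside $U$ is not open, so the invariant entails the specification. ∎

## 5 Preference Orders with Ties

### 5.1 Pair Systems

A *pair system* has finitely many states and *roles*, and rules $(s,\alpha,\beta)\to(s',\alpha',\beta')$. Its configurations $(s,w)$ consist of a state and a word of roles. The rule applies in state $s$ at any positions $i<j$ with $w_i=\alpha$ and $w_j=\beta$. It rewrites them to $\alpha'$ and $\beta'$ and enters $s'$. The initial configurations are $(s_0,\mathit{fresh}^n)$. The system is *safe* if a given state $s_f\neq s_0$ is unreachable.

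A *$k$-invariant* is a set $J$ of configurations of length at least $k$ such that:

- $J$ contains the initial configurations of these lengths, avoids $s_f$, and is closed under the rules;
- $(s,w)\in J$ iff $(s,v)\in J$ for all subwords $v$ of $w$ of length $k$.

**Lemma 5.1.** *Safety of pair systems is $\mathbf F_{\omega^\omega}$-hard. A system with a $k$-invariant is safe. There is no multiply-recursive $f$ such that every safe system $G$ has a $k$-invariant with $k\le f(|G|)$.*

*Proof.* We store a channel between two markers, following the encodings of lossy channels by ordered tokens in [1]. Given a channel machine with initial state $q_0$, take its messages and $\mathit{fresh},\mathit{head},\mathit{tail},\mathit{used}$ as roles. The rules are

$$\begin{aligned}
(s_0,\mathit{fresh},\mathit{fresh})&\to(q_0,\mathit{head},\mathit{tail}),\\
(q,\mathit{tail},\mathit{fresh})&\to(q',m,\mathit{tail})&&\text{for each send }q\xrightarrow{!m}q',\\
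(q,\mathit{head},m)&\to(q',\mathit{used},\mathit{head})&&\text{for each receive }q\xrightarrow{?m}q'.
\end{aligned}$$

After the first rule, there is one head and one tail, and the tail lies to the right of the head and of all messages. Read the messages to the right of the head as the channel. A send appends $m$. A receive loses a prefix and then consumes $m$. Conversely, the losses in a run of the machine can be postponed until just before a receive. The system follows such a run if it has enough positions and always uses the leftmost fresh ones. Hardness follows from (L).

A $k$-invariant implies safety, because a run can be padded with unused positions.

A $k$-invariant is determined by its members of length $k$. If closure fails, it fails on a word of length at most $k+2$: keep the offending subword and the two rewritten positions. So the existence of a $k$-invariant is decidable in time elementary in $k+|G|$. A bound $f$ would therefore give a multiply-recursive algorithm for safety. ∎

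### 5.2 Comparing Thread IDs with Sleep Bits

We need two commuting statements such that one execution order has a linear proof and the other has none. We use a Hénon map of $\mathbb Z^2$ and its inverse:

$$H_0(x_0,x_1)=(x_1,\;x_0+x_1^2),\qquad H_1(x_0,x_1)=(x_1-x_0^2,\;x_0).$$

For $\sigma\in\{0,1\}$, write $\bar\sigma=1-\sigma$, and let $Z_\sigma$ be the line $x_\sigma=0$. Then $H_{\bar\sigma}(Z_\sigma)=Z_{\bar\sigma}$. In contrast, $H_\sigma(Z_\sigma)$ is a parabola. It is not Presburger-definable, since one of its projections is the set of squares or of their negatives.

**The program.** For a pair system $G$, the program $\mathcal P_G$ has only global variables: a finite-valued $c$, Booleans $t_0,t_1$, and integers $x=(x_0,x_1)$. Its locations are the roles and $C_0,C_1,D_0,D_1$, with $\mathit{fresh}$ initial. Initially $c=s_0$, both Booleans are false, and $x=(0,0)$. Every role asserts $c\ne s_f$.

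For each rule $r=(s,\alpha,\beta)\to(s',\alpha',\beta')$ and each $\sigma$, there are edges $e_1,\dots,e_4$ as below. The edges $g_0,g_1$ and $\mathit{halt}$ are shared by all rules.

| Edge | Move | Statement |
|---|---|---|
| $e_1$ | $\alpha\to C_\sigma$ | assume $c=s$; $c:=(r,\sigma,1)$ |
| $e_2$ | $\beta\to C_{\bar\sigma}$ | assume $c=(r,\sigma,1)$; $c:=(r,\sigma,2)$; $t_0,t_1:=$ true; $x_\sigma:=0$; havoc $x_{\bar\sigma}$ |
| $g_\tau$ | $C_\tau\to D_\tau$ | assume $t_\tau$; $t_\tau:=$ false; $x:=H_\tau(x)$ |
| $e_3$ | $D_\sigma\to\alpha'$ | assume $c=(r,\sigma,2)\land\lnot t_0\land\lnot t_1\land x_\sigma\ne0$; $c:=(r,\sigma,3)$ |
| $e_4$ | $D_{\bar\sigma}\to\beta'$ | assume $c=(r,\sigma,3)$; $c:=s'$; $x:=(0,0)$ |
| $\mathit{halt}$ | loop at each location except $C_0,C_1$ | $c:=\bot$; $t_0,t_1:=$ false |

The edges $g_0$ and $g_1$ commute. Let $I$ be any commutativity relation containing $(g_0,g_1)$ and $(g_1,g_0)$. It may consist of just these pairs, or be the full semantic relation. Then:

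1. If $a$ is not a halt edge, $\mathit{comm}(\ell,a)$ fails for all $\ell\notin\{C_0,C_1\}$. Indeed, $a\;\mathit{halt}$ is executable from some state, and $\mathit{halt}\;a$ is not.
2. $\mathit{comm}(C_\tau,e_2)$ fails. Indeed, $e_2\,g_\tau$ is executable and leaves $t_\tau$ false, whereas $g_\tau\,e_2$ leaves it true.
3. $\mathit{comm}(C_{\bar\sigma},g_\sigma)$ holds.

A *round* for $(r,\sigma)$ is a sequence

$$(e_1{:}i)\,(e_2{:}j)\,(g_\sigma{:}i)\,(g_{\bar\sigma}{:}j)\,(e_3{:}i)\,(e_4{:}j).$$

Suppose all threads start awake at roles. By facts 1–3, the only step that can put a thread to sleep is $g_\sigma{:}i$, and the only thread it can affect is $j$. Hence:

> **(∗)** A round passes the sleep guards iff $i$ at $C_\sigma$ is preferred to $j$ at $C_{\bar\sigma}$. It then ends with all threads awake at roles.

**The certificate.** The assertions of $\mathcal C_G$ are $\mathit{false}$, $x_0=0$, $x_1=0$, and one assertion for each valuation of $(c,t_0,t_1)$. The initial valuation is the initial assertion. The sufficient assertions are $\mathit{false}$ and the valuations with $c\neq s_f$.

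The triples propagate $\mathit{false}$ and track the valuation, deriving $\mathit{false}$ when a guard on $c,t_0,t_1$ fails. For each $(r,\sigma)$, we add

$$\{\mathit{true}\}\,e_2\,\{x_\sigma=0\},\qquad\{x_\sigma=0\}\,g_{\bar\sigma}\,\{x_{\bar\sigma}=0\},\qquad\{x_\sigma=0\}\,e_3\,\{\mathit{false}\}.\tag{2}$$

This certificate is global and linear. Both $\mathcal P_G$ and $\mathcal C_G$ have polynomial size.

**Lemma 5.2.** *If $G$ is safe and the order ties $C_0$ with $C_1$, then $\mathcal C_G$ covers the reduction.*

*Proof.* Consider a trace that reaches an open configuration. It never derives $\mathit{false}$, and it ends with $c=s_f$. So it respects all guards on $c,t_0,t_1$. It contains no halt edge, since $c$ cannot leave $\bot$. The trace is therefore a sequence of blocks, each consisting of $e_1e_2$, then $g_0$ and $g_1$ in some order, then $e_3e_4$. Between blocks, all threads are at roles.

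By (2), the sequence $e_2\,g_{\bar\sigma}\,g_\sigma\,e_3$ derives $x_\sigma=0$, $x_{\bar\sigma}=0$, $x_\sigma=0$ and $\mathit{false}$ in turn. Thus every block is a round. By (∗) and the tie, its thread $i$ has a smaller ID than its thread $j$. Each block therefore applies a rule of $G$ to the word of roles, and $G$ reaches $s_f$. ∎

The converse holds for every linear invariant, whatever assertions it uses.

**Lemma 5.3.** *Fix any pairwise order. If $(\mathcal P_G)_{\mathit{sleep}}$ has a linear Ashcroft invariant of width $k$, then $G$ has a $k$-invariant.*

*Proof.* Let $\mathit{Inv}$ be the invariant. For $|w|\ge k$ and $\gamma\ge1$, let $[s,w]_\gamma$ be the set of program states in which:

- $c=s$, both Booleans are false, and $x=(0,0)$;
- all threads are awake, and their locations in ID order spell $w$;
- any two IDs differ by at least $\gamma$.

Put $(s,w)$ in $J$ if $\mathit{Inv}$ holds throughout $[s,w]_\gamma$ for some $\gamma$. Then $J$ contains the initial configurations and avoids $s_f$.

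*Subwords.* $\mathit{Inv}$ holds in a state iff it holds in all restrictions to $k$ threads. If $(s,v)\in J$ for all subwords $v$ of length $k$, then the largest of their gaps $\gamma$ works for $w$. Conversely, if $\gamma$ works for $w$, then $|w|\gamma$ works for each such $v$, because it leaves room to insert the missing threads.

*Closure.* Let $\gamma$ work for $(s,w)$, and let rule $r$ at positions $i<j$ lead to $(s',w')$. Fix a state in $[s,w]_\gamma$. Choose $\sigma$ so that $C_\sigma$ is at most $C_{\bar\sigma}$ in the preorder. Since $i<j$, the round for $(r,\sigma)$ passes the sleep guards by (∗).

Execute its first three steps. The resulting states agree on everything except $x$, which ranges over the parabola $H_\sigma(Z_\sigma)$. Keeping everything else fixed, let $W$ be the set of values of $x$ that satisfy $\mathit{Inv}$. The set $W$ contains the parabola. It is also Presburger-definable, because for a fixed number of threads $\mathit{Inv}$ is a finite conjunction. So $W$ contains a point off the parabola.

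Continue from the state with this value of $x$. Since $H_{\bar\sigma}=H_\sigma^{-1}$, the edge $g_{\bar\sigma}$ maps it outside $Z_\sigma$. Hence $e_3$ and $e_4$ can be executed. By inductiveness, $\mathit{Inv}$ holds in the resulting state, which is the state of $[s',w']_\gamma$ with the same IDs. The IDs were arbitrary, so $(s',w')\in J$. ∎

### 5.3 Lower Bounds

**Theorem 5.4 (Hardness).** *The coverage problem is $\mathbf F_{\omega^\omega}$-complete. It is hard for global linear certificates and a single pair of commuting edges, under thread order, under lockstep, and under orders with exactly one tie. Deciding whether some pairwise order gives coverage is also $\mathbf F_{\omega^\omega}$-complete.*

*Proof.* If $\mathcal C_G$ covers the reduction for some order, Theorem 4.3 gives a linear Ashcroft invariant. Then $G$ is safe by Lemmas 5.3 and 5.1. If $G$ is safe, Lemma 5.2 gives coverage for every order that ties $C_0$ with $C_1$. Thread order ties them. So does lockstep, because the two locations have the same predecessors. We may also make this the only tie.

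Hardness now follows from Lemma 5.1. The upper bounds follow from Theorem 4.2, by enumerating the orders for the last problem. ∎

**Theorem 5.5 (Width).** *For every multiply-recursive $f$, there are a program and a global linear certificate, of total size $m$, with the following properties.*

1. *The certificate covers the thread-order reduction, and the corresponding $\mathcal P_{\mathit{sleep}}$ has a linear Ashcroft invariant.*
2. *For no pairwise order does $\mathcal P_{\mathit{sleep}}$ have a linear Ashcroft invariant of width at most $f(m)$.*

*Proof.* We may assume that $f$ is monotone. For every safe $G$, the pair $\mathcal P_G,\mathcal C_G$ has property 1, by Lemma 5.2 and Theorem 4.3. If none had property 2, then by Lemma 5.3 every safe $G$ would have a $k$-invariant with $k\le f(\mathrm{poly}(|G|))$. This contradicts Lemma 5.1. ∎

These bounds concern the checking of certificates and the width of *linear* proofs. The program $\mathcal P_G$ itself is always correct, since $e_3$ is never executable, and quadratic assertions prove this easily.

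## 6 Preference Orders without Ties

In this section, up to Theorem 6.4, the certificate is global and the order has no ties. We number the locations $1,\dots,d$, with $1$ most preferred. The sleep update still acts on all threads at a location at once, and Petri nets with such reset operations have Ackermann-hard coverability in general [18]. We show that the operations induced by (1) are much weaker.

### 6.1 Eliminating Thread IDs

We define two languages over $\Delta$. Each consists of the words on which a counter device does not block. Below, $a$ is an edge from $p$ to $p'$.

- $\mathit{Flow}(u)$, for $u\in\mathbb N^d$. The edge $a$ decrements $u_p$, blocking at zero, and then increments $u_{p'}$.
- $\mathit{Wake}(z,A)$, for $z\in\mathbb N^d$ and $A\subseteq\{1,\dots,d\}$. If $p\notin A$, the edge $a$ decrements $z_p$, blocking at zero. It then resets $z_q$ to zero for all $q<p$, and increments $z_{p'}$. Finally, $A$ becomes $\{q:\lnot\mathit{comm}(q,a)\}\cup\{q\in A:q\ge p\}$.

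**Lemma 6.1.** *Suppose a configuration has $u_q$ threads at each location $q$, of which $m_q$ are awake. The edge sequences executable from it are exactly $\mathit{Flow}(u)\cap\mathit{Wake}(m,\emptyset)$.*

*Proof.* The edge $a$ can be taken iff $m_p\ge1$. Suppose it is taken by the awake thread at $p$ with the least ID. By (1), the other threads at a location $q$

- all wake up if $\mathit{comm}(q,a)$ fails;
- all fall asleep if $\mathit{comm}(q,a)$ holds and $q<p$;
- keep their sleep bits if $\mathit{comm}(q,a)$ holds and $q\ge p$.

For $q=p$, the last case holds because the threads with smaller IDs are already asleep. Any other choice of mover gives the same $u$ and a componentwise smaller or equal $m$. The update above is monotone in $m$, so we may always choose the least ID.

Start with $z=m$ and $A=\emptyset$. The three cases preserve the property that $m_q=u_q$ for $q\in A$ and $m_q=z_q$ for $q\notin A$. Hence $m_p\ge1$ iff neither device blocks on $a$. ∎

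The set $S$ evolves as a function of the edge sequence, and openness depends only on $S$ and $u$. Thus membership in $U$ does not depend on the order of the threads.

### 6.2 Short Counterexamples

A *ladder machine* has $N$ control states and counters $z_1,\dots,z_d$ over $\mathbb N$. Each transition has a *level* $p\in\{1,\dots,d\}$. It may or may not decrement $z_p$, blocking at zero if it does. It then resets all counters below $p$, and increments one arbitrary counter.

**Lemma 6.2.** *If a ladder machine can reach a control state from some configuration, it can do so in fewer than $(3N^2)^{2^{d+1}}$ steps.*

*Proof.* An *$h$-run* is a run that uses only levels at most $h$. It *meets a demand* $v=(v_q)_{q>h}$ if it increments each $z_q$ with $q>h$ at least $v_q$ times. We prove the following claim by induction on $h$. The lemma is the case $h=d$, $V=0$.

*Claim.* Let an $h$-run meet a demand $v$ of sum at most $V$, and put $X=3N^2(V+1)$. Then some $h$-run from the same configuration to the same control state meets $v$ and has length at most $X^{2^{h+1}-2}-1$.

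For $h=0$, the run is empty. For $h>0$, choose a suitable run with the fewest transitions of level $h$. Write it as $\rho_0\,\theta_1\rho_1\cdots\theta_b\rho_b$, where the $\theta_i$ have level $h$ and the $\rho_i$ are $(h-1)$-runs. Since $\theta_i$ resets all lower counters, the *block* $\theta_i\rho_i$ is executable whenever $\theta_i$ is.

*Few blocks.* The *type* of the boundary after $\rho_i$ consists of the control state and, for each $q>h$, the number of increments of $z_q$ so far, capped at $v_q$. The capped vectors form a chain, so at most $M=N(V+1)$ types occur. Cutting out the blocks between two boundaries of equal type preserves the types of the remaining boundaries. The result is a run that meets $v$, unless a decrement of $z_h$ blocks.

Consider the first boundary with $z_h\ge M$. By minimality, no two earlier boundaries agree on both type and $z_h$, so there are at most $M^2$ of them. If no such boundary exists, this counts all boundaries. From that boundary on, we can cut out all repeated types: at most $M-1$ blocks remain, and each decrements $z_h$ at most once. By minimality,
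$$b\le M^2+M-1\le K:=2M^2-1.$$

*Short blocks.* Shorten each $\rho_i$ by the induction hypothesis. As its demand, take its own numbers of increments, capped at $v_q$ for $q>h$ and at $K$ for $q=h$. This demand has sum at most $V+K$, and $3N^2(V+K+1)\le X^2$.

The new sequence meets $v$. Each new piece is executable, since it starts with the same counters below $h$ as before. Each $\theta_i$ is executable too. Either all earlier pieces increment $z_h$ at least as often as before, or one of them increments it at least $K$ times, while fewer than $K$ decrements precede $\theta_i$. Since $K+1\le X^2$, the length plus one is at most
$$(K+1)\,(X^2)^{2^h-2}\le X^{2^{h+1}-2}.\qquad∎$$

The product of a finite automaton with the $\mathit{Wake}$ device is a ladder machine, with $A$ stored in the control state. Put $E=(2d+4)2^{d+1}$. Since $3(2^dN)^2\le N^{2d+4}$ for $N\ge2$, we obtain:

> **(∗∗)** Let $N\ge2$. If a nondeterministic automaton with at most $N$ states accepts a word of $\mathit{Wake}(z,A)$, then it accepts one of length at most $N^E$.

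We add the $\mathit{Flow}$ counters by Rackoff's induction [15]. Let $\Pi$ be the set of assertions, and let $Q=2^{|\Pi|+1}$. Define $\lambda_0=Q^E$ and $\lambda_i=\lambda_{i-1}^{(2d+2)E}$. Then $\lambda_d=Q^{2^{O(d^2)}}$.

**Lemma 6.3.** $U=U_{\lambda_d}$.

*Proof.* For $Y\subseteq\{1,\dots,d\}$, a *$Y$-witness* from $(S,u,z,A)$ is a word of $\mathit{Wake}(z,A)$ with two properties.

- It does not block on the counters $u_q$ with $q\in Y$. The other coordinates of $u$ are ignored.
- At its end, there is a location $\ell$ where $\mathit{assert}(\ell)$ is defined, $S$ contains no assertion sufficient for $\ell$, and $u_\ell\ge1$ if $\ell\in Y$.

We show by induction on $|Y|$ that if a $Y$-witness exists from a tuple, then one of length at most $\lambda_{|Y|}$ exists. By Lemma 6.1, the case $|Y|=d$ proves the lemma. For $Y=\emptyset$, apply (∗∗) to the automaton that tracks $S$.

Otherwise, let $\lambda=\lambda_{|Y|-1}$ and $B=\lambda+1$. Split a witness as $w_1w_2$ at the first point where $u_q\ge B$ for some $q\in Y$. Replace $w_2$ by a $(Y\setminus\{q\})$-witness of length at most $\lambda$ from that point. Along it $u_q$ stays positive, so $w_1w_2$ is still a $Y$-witness. If there is no such point, let $w_1$ be the whole word and $w_2$ be empty.

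If $w_1$ is empty, we are done. Otherwise, the counters in $Y$ stay within $[0,B]$ along $w_1$. Build an automaton that tracks $S$ and these bounded counters, including their blocking. From the state reached by $w_1$, it may also read the fixed word $w_2$ and accept. Its number of states is at most
$$Q(B+1)^d+B\le\lambda^{2d+2}.$$
It accepts $w_1w_2$, and every word of $\mathit{Wake}(z,A)$ that it accepts is a $Y$-witness. Now apply (∗∗). ∎

**Theorem 6.4 (Tie-Free Orders).** *For global certificates and orders without ties, the coverage problem is EXPSPACE-complete. If such a certificate covers the reduction, then $\mathcal P_{\mathit{sleep}}$ has an Ashcroft invariant of width $2^{(|\Pi|+1)2^{O(d^2)}}$ built from its assertions, location tests and sleep bits alone.*

*Proof.* By Lemmas 4.1 and 6.3, a counterexample needs at most $\lambda_d$ steps and $\lambda_d+1$ threads. Guess it edge by edge, maintaining $S,u,z,A$ as in Lemma 6.1. With binary counters this takes exponential space, and Savitch's theorem applies. Theorem 4.3 gives an invariant of width $\lambda_d+1$. It needs no ID comparisons, because $U$ is invariant under permuting threads.

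For hardness, take a system as in (V) and $I=\emptyset$, so that no thread ever sleeps. Use one location per counter. An increment moves a thread from the initial location to the counter's location, and a decrement moves one back. A global variable holds the control state, and every location asserts that it differs from the target. The certificate tracks this variable and derives $\mathit{false}$ at failed guards. It covers the reduction iff the target is unreachable. ∎

### 6.3 Local Assertions

Every pairwise order uses IDs between threads at the same location. This is harmless only while the certificate cannot distinguish those threads.

**Proposition 6.5.** *With assertions about one Boolean local variable, coverage is $\mathbf F_{\omega^\omega}$-hard even for orders without ties.*

*Proof.* In $\mathcal P_G$, merge $C_0$ and $C_1$ into one location $C$, and add a local bit $\mathit{side}$. Edges that entered $C_\tau$ now set $\mathit{side}:=\tau$, and $g_\tau$ assumes $\mathit{side}=\tau$. Let $I=\{g_0,g_1\}^2$. This is a commutativity relation, because $g_\tau g_\tau$ is never executable. Extend $\mathcal C_G$ to track each thread's bit and to derive $\mathit{false}$ when the new guard fails.

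Only traces without halt edges that do not derive $\mathit{false}$ can reach an open configuration. Ignoring sleep guards, these traces are the same as before. Along them, a thread can fall asleep only at $C$, when its partner takes a $g$-edge. Both threads are at $C$, so under every order their IDs decide. The modified instance is therefore covered iff the original is covered under thread order, that is, iff $G$ is safe. ∎

## 7 Related Work

### 7.1 Checking Proofs of Reductions

The instrumentation, pairwise preference orders and the program $\mathcal P^\pm$ are from [8], which builds on sleep sets [10] and on thread-modular proofs of bounded width [12]. That paper does not consider the coverage problem.

For a fixed number of threads, Farzan and Vandikas [9] decide whether a proof covers some member of a class of sleep-set reductions, and Farzan, Klumpp and Podelski [7] treat reductions given by preference orders. The observation that a reduction can replace nonlinear assertions by linear ones is from [9], and it guided our choice of $H_0$ and $H_1$.

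For unboundedly many threads, Enea, Farzan and Klumpp [5] study the other premise of a proof by reduction: whether a given syntactic reduction is sound. Sleep-set reductions are sound by construction, so in our setting the cost lies in coverage.

### 7.2 Parameterized Verification

The closest work without reduction is on proof spaces [6], where proof checking is undecidable in general and decidable for monadic predicates. Our triples follow its format.

Section 4 applies standard backward reasoning for well-structured systems. That such reasoning yields universally quantified invariants is known from view abstraction [2] and from Padon et al. [14], who also derive lower bounds for invariant inference from lossy machines. In Section 5, however, the program is fully symmetric and has no ordered structure. The order that stores the channel is introduced by the reduction alone.

The level-by-level decomposition in Lemma 6.2 is in the spirit of work on nested zero tests [4, 11].

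## 8 Conclusion and Future Work

Reduction can shorten a Hoare proof while moving the cost into the argument that the proof covers all remaining traces. For global assertions, the worst-case cost depends on how the preference order treats ties. It is hyper-Ackermannian with one tie, and in the same class as without reduction when there are none. This suggests trying tie-free orders first, although we have not evaluated the suggestion experimentally.

Two questions remain open. Theorem 5.5 concerns linear invariants, and we do not know whether a small certificate guarantees moderate width when arbitrary assertions are allowed. We have also not treated contextual commutativity, where the sleep bits depend on data.
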